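# Arbitrarily slow convergence in separating plane algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separating plane algorithm converges in value for every finite convex function which attains its minimum, with or without additional cuts of the conjugate epigraph. We show that no rate can be added to this theorem. For any sequence tending to zero there are a smooth convex function of two variables and a starting point for which the error of the algorithm without cuts eventually stays above that sequence. The solution set is necessarily unbounded, and the distance from the trial points to it tends to infinity. We also find the dimension-free worst case for normalized problems whose growth is bounded by a function $\Phi(t)\ge t^p$, $p>1$, which is convex on the log-log scale. Accuracy $\epsilon$ takes $\Phi(\Theta(1/\epsilon))^2$ iterations: the upper bound holds for all admissible cuts, and the lower bound is attained without cuts. For quadratic growth the exact order is $\epsilon^{-4}$.

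**Keywords:** convex optimization, conjugate function, separating plane, lower bound, arbitrarily slow convergence

## Introduction and Notations

The subject of this paper is the problem

$$\min_{x\in E} f(x)=f_\star=f(x^\star),\qquad x^\star\in X_\star, \tag{1}$$

in which $E$ is a finite-dimensional Euclidean space, $f:E\to\mathbb R$ is convex, and the solution set $X_\star$ is nonempty. No global Lipschitz condition is imposed.

The separating plane algorithm (SPA) of Nurminski [2] solves (1) by computing the value of the conjugate function at the origin. Versions with one additional cut of the conjugate epigraph were studied by Vorontsova and Nurminski [3, 4]. The version with multiple cuts (SPA-MC) appears in [1], where Theorem 1 establishes convergence in value for every problem (1). The only requirement on a cut is that it retain the solution, so the original SPA is included. The theorem gives no rate.

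It is natural to expect one. The normalized subgradient method [5] reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps however fast $f$ grows away from a solution; see Grimmer [6]. This order is optimal for first-order methods in high dimension [7, 8]. Proximal bundle methods also have polynomial estimates [9]. Moreover, SPA resembles the perceptron and nearest point algorithms [10, 11], which need $O(\epsilon^{-2})$ steps on bounded data.

We prove that this expectation fails, and we measure by how much.

- **There is no rate** (Theorem 1). On a single $C^\infty$ function in the plane, SPA without cuts can converge more slowly than any prescribed sequence. Its trial points and its second estimate of the optimal value need not converge to their targets at all.
- **The complexity is the square of the growth** (Theorem 2). For normalized problems with a regular superlinear growth bound $\Phi$, the worst case over dimensions and admissible cuts is $\Phi(\Theta(1/\epsilon))^2$. It is attained without cuts. Growth of degree $p>1$ gives $\Theta(\epsilon^{-2p})$, and exponential growth gives $\exp\Theta(1/\epsilon)$.

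One fixed affine cut of the kind proposed in [1] makes the data bounded, and the classical argument of [10, 11] then applies (Proposition 1). Our lower bounds therefore show that the gain from a cut can be arbitrarily large.

We know of no earlier results of these two kinds for SPA. The closest examples concern other methods. Kelley's method can take time exponential in the dimension [12, Section 3.3.2], but it has a polynomial estimate for each fixed problem on a compact set. Alternating projections onto subspaces can converge arbitrarily slowly, but only in infinite dimension [13]. Bolte and Pauwels [14] construct smooth planar counterexamples for several other algorithms. Our second construction starts from the standard device of orthogonal affine pieces [7] and nests it recursively.

As in [1], $xy$ is the inner product, $\|x\|$ is the Euclidean norm, and $\operatorname{dist}(x,Y)$ is the distance from a point to a set. The conjugate function is $f^\star(g)=\sup_x\{gx-f(x)\}$. The *shortest* solution of a system of linear inequalities is its solution of least norm.

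## 1 Separating Plane Algorithms

We identify a pair $(g,\mu)$ with the affine function $\ell(x)=gx-\mu$. The pair belongs to $\operatorname{epi}f^\star$ exactly when $\ell\le f$. The algorithm is given a number $\alpha>-f_\star$ and an arbitrary first trial point $x^1$. Its bundle initially consists of $(g^0,\mu_0)=(0,\alpha)$, and nothing is ever removed from it. Iteration $k\ge1$ is as follows.

**Support.** Take a closed set $Q_k$ containing $(0,-f_\star)$, called an *admissible cut*. Add to the bundle a maximizer $(g^k,\mu_k)$ of $gx^k-\mu$ over $\operatorname{epi}f^\star\cap Q_k$. Denote its affine function by $\ell_k$.

**Estimate.** Put

$$F_k=\min_{1\le i\le k}\ell_i(x^i),\qquad v_U^k=-F_k,\qquad L^k=\operatorname{co}\{(g^i,\mu_i):0\le i\le k\}+\{0\}\times\mathbb R_+ .$$

**Separate.** Let $(\hat g,\hat\mu)$ be the projection of $(0,v_U^k)$ onto $L^k$. Put $x^{k+1}=-\hat g/(\hat\mu-v_U^k)$.

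The sign in the last formula is the one for which $(x^{k+1},-1)$ is the normal of the separating plane; the formula printed after (7) in [1] has the opposite sign.

When every $Q_k$ is the whole space we speak of *plain SPA*. Then $\ell_k$ is a tangent to $f$ at $x^k$, and $F_k$ is the record value of $f$.

The number $f^\star(0)$ lies between $v_U^k$ and $v_L^k=\min\{\mu:(0,\mu)\in L^k\}$. The convergence theorem of [1] states that the error

$$e_k=f^\star(0)-v_U^k=F_k-f_\star$$

tends to zero. We follow a run only while $e_k>0$.

It is convenient to restate the projection. If $z\ne0$ is the point of least norm in a closed convex set $C$, then $z/\|z\|^2$ is the shortest solution of the system $wc\ge1$, $c\in C$. Apply this to $C=L^k-(0,v_U^k)$ and change the sign of the first component. We obtain $x^{k+1}=u^k/\tau_k$, where $w^k=(u^k,\tau_k)$ is the shortest solution of

$$-g^iu+(\mu_i+F_k)\tau\ge1,\qquad i=0,\dots,k. \tag{2}$$

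The inequality with $i=0$ says that $\tau\ge1/(\alpha+F_k)>0$, so the vertical ray in $L^k$ adds no constraint. For $w=\tau(x,1)$ with $\tau>0$, system (2) reads

$$\ell_i(x)\le F_k-1/\tau,\qquad i=0,\dots,k. \tag{3}$$

The first lemma is the classical argument of [10, 11] in this notation. Put $h_k=\mu_k+F_k$ and $q^k=(-g^k,h_k)$.

**Lemma 1.** *Let $e_N>0$ and $\rho=\sqrt{1+\|x^\star\|^2}/e_N$. For any admissible cuts and $1\le k\le j\le N$,*

$$\|w^j\|\le\rho,\qquad \|w^j-w^k\|^2\le\|w^j\|^2-\|w^k\|^2. \tag{4}$$

*If also $k\ge2$, then*

$$q^kw^{k-1}\le0,\qquad q^kw^j\ge1. \tag{5}$$

*Consequently $\sum_{k=2}^N\|q^k\|^{-2}\le\rho^2$.*

*Proof.* The vector $(x^\star,1)/e_j$ solves (3) at iteration $j$, which bounds $\|w^j\|$. Since $F_k$ does not increase, the solution sets of (2) are nested. Hence $w^k(w^j-w^k)\ge0$, which completes (4). Nestedness also gives $q^kw^j\ge1$, while

$$q^kw^{k-1}=\tau_{k-1}(F_k-\ell_k(x^k))\le0.$$

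It follows that $\|w^k-w^{k-1}\|\ge1/\|q^k\|$. Square, sum, and use (4). ∎

The second lemma will identify the trial points in both examples.

**Lemma 2.** *Let $\alpha=1$ and $\ell_i(x)\le-1$ for all $i\le k$. Suppose that there are $\lambda_1,\dots,\lambda_k\ge0$, with $\lambda_i=0$ unless $\ell_i(x)=-1$, such that*

$$x=-\sum_i\lambda_ig^i,\qquad \sum_i\lambda_i\,(F_k-\ell_i(0))\le1. \tag{6}$$

*Then $w^k=(x,1)/(1+F_k)$, and so $x^{k+1}=x$.*

*Proof.* This vector solves (3), with equality for $i=0$ and whenever $\lambda_i>0$. By (6), for some $\lambda_0\ge0$,

$$(x,1)=\lambda_0(0,1+F_k)+\sum_{i\ge1}\lambda_i(-g^i,\mu_i+F_k).$$

These are the optimality conditions for the shortest solution of (2). ∎

## 2 Arbitrarily Slow Convergence

**Theorem 1.** *There is an absolute constant $c_*>0$ with the following property. For every sequence of positive numbers $\epsilon_k\to0$ there is a convex $f\in C^\infty(\mathbb R^2)$, with $f_\star=f(4,0)=0$, on which plain SPA with $\alpha=1$ and $x^1=(256,256)$ satisfies*

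$$e_k\ge\min\{\epsilon_k,c_*\}\quad\text{for all }k.$$

*Moreover, $\operatorname{dist}(x^k,X_\star)\to\infty$, and $v_L^k=1$ for all $k$.*

The construction has two parts. We first find a function on which SPA visits points $z^0,z^1,\dots$ that run off to infinity. Each of them can be separated from the others by a line far from the origin. Along each such line we then add a steep wall. The wall delays the algorithm for as long as we wish and leaves its later route unchanged.

**Lemma 3.** *Let $x^\star=(4,0)$. There are a convex $f_0\in C^\infty(\mathbb R^2)$ with $f_0\ge0=f_0(x^\star)$, points $z^j$ with $z^0=(256,256)$, affine functions $A_j,\omega_j$, and numbers $\phi_j$ with $\phi_0\le1/2$ and $0<\phi_{j+1}\le\phi_j/32$, such that the following hold for $j\ge0$.*

1. *$A_j(0)=A_j(z^j)=\phi_j$. Also $A_j(z^i)\le-1$ for $i>j$, with equality for $i=j+1,j+2$.*
2. *$z^1$ is a positive multiple of $-\nabla A_0$. For $j\ge1$, $z^{j+1}$ is a nonnegative combination of $-\nabla A_j$ and $-\nabla A_{j-1}$.*
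3. *On the disc $D_j$ of radius $1/8$ about $z^j$, we have $f_0=A_j$ and $\phi_j/2\le A_j\le2\phi_j$.*
4. *$\omega_j(z^j)=0$, while $\omega_j\le-2$ at $x^\star$ and on every $D_i$ with $i\ne j$. Also $\omega_j\to-\infty$ uniformly on bounded sets.*
5. *$\operatorname{dist}(z^j,\{f_0=0\})\to\infty$.*

*Proof.* Define

$$r_0=256,\quad r_{j+1}=r_j^{3/2},\qquad c_0=c_1=1,\quad c_{j+2}=c_j-r_j^{-3/4}(c_j+c_{j+1}).$$

Since $r_{j+1}\ge16r_j$, induction gives

$$3/4\le c_j\le1,\qquad 0<c_i-c_j\le3r_i^{-3/4}\quad(i<j,\ j-i\text{ even}). \tag{7}$$

Write $x=(\xi,\eta)$ and put

$$z^j=r_j\,(1,(-1)^jc_j),\qquad n_j(x)=(-1)^j\eta-c_j\xi,\qquad B_j=r_{j+1}(c_j+c_{j+1}).$$

Then

$$n_j(z^i)=\begin{cases}r_i(c_i-c_j),& i-j\text{ even},\\ -r_i(c_i+c_j),& i-j\text{ odd}.\end{cases} \tag{8}$$

In particular $n_j(z^j)=0$. Because $r_{j+2}r_j^{-3/4}=r_{j+1}$, we also have $n_j(z^{j+1})=n_j(z^{j+2})=-B_j$. By (7) and (8), $n_j(z^i)\le-B_j$ for all $i>j$. Thus property 1 holds for

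$$\phi_j=\frac1{B_j-1},\qquad A_j=\phi_j(1+n_j).$$

The bounds $1/(2r_{j+1})\le\phi_j\le1/r_{j+1}$ give the stated inequalities for $\phi_j$.

The vector $-\nabla A_j$ is a positive multiple of $(c_j,(-1)^{j+1})$. For $j=0$ this is the direction of $z^1$. Two consecutive vectors of this form generate a cone containing $\{|\eta|\le\xi\}$, and hence every $z^i$. This proves property 2.

To construct $f_0$, put $\kappa_j=\phi_{j+2}/\phi_j$. Then $\kappa_jr_j\le2r_j^{-7/8}\le1/64$. Consider

$$m_j=\frac{A_j-A_{j+2}}{\phi_j}=(1-\kappa_j)(1+n_j)-\kappa_j(c_j-c_{j+2})\xi ,$$

whose gradient has norm at most $2$. If $i\le j$ and $j-i$ is even, then $n_j(z^i)\ge0$, so $m_j(z^i)\ge1-2\kappa_jr_j\ge3/4$. At every other $z^i$, and at $x^\star$, we have $n_j\le-3$ and $\xi>0$, so $m_j\le-1$.

Fix a convex $\psi\in C^\infty(\mathbb R)$ with $\psi(s)=\max\{s,0\}$ for $|s|\ge1/2$, and set

$$f_0=\sum_{j\ge0}\phi_j\,\psi(m_j).$$

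The series converges locally uniformly together with all its derivatives. Its sum is therefore smooth, convex and nonnegative, and it vanishes at $x^\star$. On $D_i$ it reduces to

$$(A_i-A_{i+2})+(A_{i+2}-A_{i+4})+\dots=A_i.$$

Since $|n_i|\le1/2$ on $D_i$, property 3 follows.

Finally, put

$$d_j=n_{j+2}(z^j)=r_j^{1/4}(c_j+c_{j+1})\ge\tfrac32r_j^{1/4},\qquad \omega_j=n_{j+2}-d_j .$$

For $i\ne j$, (8) shows that $n_{j+2}(z^i)\le0$ unless $i\le j-2$ and $j-i$ is even. In that case (7) gives $n_{j+2}(z^i)\le3r_i^{1/4}\le\frac34r_j^{1/4}$. Hence $\omega_j(z^i)\le-3$ for all $i\ne j$, and also $\omega_j(x^\star)\le-3$. As $\|\nabla\omega_j\|\le2$ and $d_j\to\infty$, this proves property 4.

The function $A_{j+2}$ is a tangent to $f_0$, so $n_{j+2}\le-1$ wherever $f_0=0$. The distance in property 5 is therefore at least $d_j/2$. ∎

*Proof of Theorem 1.* We take

$$f=f_0+\sum_{j\ge1}W_j(\omega_j),$$

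where each $W_j$ is a smooth convex function of one variable which vanishes on $(-\infty,-1]$. By property 4 the sum is locally finite. For any such choice, $f$ is smooth and convex and $f_\star=f(x^\star)=0$. Also $f=A_0$ on $D_0$, and

$$f=A_j+W_j(\omega_j)\quad\text{on }D_j,\qquad j\ge1. \tag{9}$$

Choose positive integers $J_j$ such that $\epsilon_k\le\phi_{j+1}/2$ for all $k\ge J_j$. We construct the $W_j$ successively, so that the run splits into stages. Stage $0$ is the first iteration. Stage $j\ge1$ consists of $J_j+1$ iterations with trial points in $D_j$. By (9), later walls do not affect earlier stages. At the start of stage $j\ge1$ we require:

> **(H)** Every function in the bundle is at most $-1$ at all $z^i$ with $i\ge j$. The bundle contains $A_{j-1}$. The record $F$ lies in $[\phi_{j-1}/2,\,2\phi_{j-1}]$. The shortest solution of (2) is $\bar w=(z^j,1)/(1+F)$.

For $j=1$ this follows from properties 1–3 and Lemma 2. Assume (H) for some $j$, and write $J=J_j$.

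*The wall.* For $0<\delta\le1/2$, to be fixed below, put

$$M_i=(4J)^{J+1-i}/\delta,\qquad T_i(s)=M_i(s+i\delta/J)\quad(1\le i\le J),\qquad T_{J+1}=0.$$

Let $I_0=\{0\}$ and $I_i=\{s:-2\le T_i(s)\le-1/2\}$ for $1\le i\le J$. Observe that

$$T_l(s)\le T_i(s)\quad\text{if }l\le i\le J\text{ and }T_i(s)\le0. \tag{10}$$

If $s\in I_{i-1}$ and $i\le J$, then $s\le0$ and $s+i\delta/J\ge\delta/(2J)$. Therefore

$$T_i(s)\ge\frac{M_i\delta}{2J}\ge2,\qquad T_l(s)\le M_l\delta\le\frac{M_i\delta}{4J}\quad(i<l\le J). \tag{11}$$

By (10) and (11), for $1\le i\le J+1$ the function $T_i$ is the strict maximum of $T_1,\dots,T_{J+1}$ on $I_{i-1}$. Let $W_j$ be the convolution of $\max_iT_i$ with a smooth even probability density of sufficiently small support. Then $W_j$ is smooth and convex, vanishes on $(-\infty,-1]$, and equals $T_i$ near $I_{i-1}$.

*The choice of $\delta$.* For $0\le i\le J$, consider system (2) with the record $F$ and with the bundle enlarged by

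$$A_j+T_1(\omega_j),\ \dots,\ A_j+T_i(\omega_j). \tag{12}$$

Let $x'$ be the point of the segment $[z^j,z^{j+1}]$ at which $\omega_j=-2\delta$. By (H), the old bundle functions are at most $-1$ at $x'$. So are the functions (12), because $A_j(x')\le1$ and $T_l(-2\delta)\le-4$ for $l\le J$. Thus $w'=(x',1)/(1+F)$ solves the enlarged system. Its shortest solution $w=\tau(x,1)$ consequently satisfies

$$\|w-\bar w\|^2\le\|w\|^2-\|\bar w\|^2\le\|w'\|^2-\|\bar w\|^2 .$$

The right side does not depend on $i$ and tends to zero with $\delta$.

By property 2, $z^{j+1}=-\lambda\nabla A_j-\lambda'\nabla A_{j-1}$ with $\lambda,\lambda'\ge0$. Fix $\delta$ so small that, for every $i$,

$$x\in\operatorname{int}D_j,\qquad F-1/\tau\le-1/2,\qquad \lambda(A_j(x)-\phi_j)+\lambda'(A_j(x)-\phi_{j-1})\le1. \tag{13}$$

This is possible because all three conditions hold strictly at $\bar w$.

*The course of the stage.* We claim that $s=\omega_j(x)$ belongs to $I_i$. For $i=0$ this follows from (H). Let $i\ge1$. From (3), (13) and $A_j(x)>0$ we get $T_i(s)\le-1/2$.

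Suppose that $T_i(s)<-2$. By (10), all functions (12) are less than $-1$ at $x$. Since $F-1/\tau\ge-1$, their constraints are inactive. Removing inactive constraints does not change the shortest solution, so $w=\bar w$ and $s=0$. This contradicts $T_i(0)>0$ and proves the claim.

It follows by induction on $i$ that SPA adds the functions (12) one at a time. Indeed, after $i<J$ of them have been added, the next trial point has $\omega_j\in I_i$. By (9) its tangent is $A_j+T_{i+1}(\omega_j)$. By (11) its value is at least $2$, so the record remains $F$.

After $J$ such iterations the trial point $x$ has $\omega_j(x)\in I_J$. Its tangent is exactly $A_j$, and it sets the new record $A_j(x)\in[\phi_j/2,2\phi_j]$. By properties 1 and 4, all functions added in this stage are at most $-1$ at $z^i$ for $i>j$. Lemma 2 now applies at $z^{j+1}$, since the last inequality in (13) is the one required in (6). Hence (H) holds for $j+1$.

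*The conclusions.* Throughout stage $j$ we have $e_k\ge\phi_j/2$. If $j\ge2$, then $k>J_{j-1}$, so $e_k\ge\epsilon_k$. In stages $0$ and $1$ we have $e_k\ge c_*:=\phi_1/2$.

The assertion about distances follows from property 5 and the inclusion $X_\star\subset\{f_0=0\}$.

Finally, if $(0,\mu)\in L^k$, then some convex combination of bundle functions is a constant not less than $-\mu$. Evaluating it at $z^i$ for large $i$ gives $\mu\ge1$. As $(0,1)\in L^k$, we obtain $v_L^k=1$. ∎

Multiplying $f$ and $\alpha$ by the same positive number does not change the trial points. Arbitrarily slow convergence therefore occurs for any positive gap between $f_\star$ and its known lower bound $-\alpha$, however small.

The next statement shows which features of the example are necessary.

**Proposition 1.** *A run satisfies $e_k=O(k^{-1/2})$, with a constant depending on the run, in each of the following cases:*

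*(a) all $Q_k$ lie in one half-space $\{(g,\mu):ag+\mu\le\bar\mu\}$;*

*(b) the algorithm is plain SPA, and either $X_\star$ is bounded or $\dim E=1$.*

*Proof.* Assume that $e_k>0$ for all $k$. By Lemma 1 it suffices to bound the pairs $(g^k,\mu_k)$. We use the following fact: affine minorants of $f$ which are at least a fixed constant at some point of a fixed compact set have bounded coefficients. It holds because $f$ is bounded above on the unit neighborhood of that set. In case (a) we have $\ell_k(-a)\ge-\bar\mu$, which finishes the proof.

In case (b) it suffices to bound the trial points. By (3),

$$\ell_k(x^j)<F_1\quad\text{for }j>k. \tag{14}$$

If $\dim E=1$ and $X_\star$ is unbounded, we may assume that $X_\star=[b,\infty)$. Then $g^1<0$, and (14) gives $x^1\le x^j<b$.

Now let $X_\star$ be bounded. The set $\Omega=\{f\le F_1+1\}$ is compact, and outside it $f(x)-F_1\ge c\|(x,1)\|$ for some $c>0$. Call $k$ an *entry* if $x^k\notin\Omega$ and $x^{k+1}\in\Omega$.

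At an entry the record does not change, and the new constraint is violated by $w^{k-1}$. It is therefore active at $w^k$, so $\ell_k(x^{k+1})=F_k-1/\tau_k\ge-\alpha$. By the fact above, the vectors $(g^k,-\mu_k-F_1)$ are bounded over all entries. The product of such a vector with the unit vector $(x^j,1)/\|(x^j,1)\|$ is at least $c$ for $j=k$, and is negative for $j>k$ by (14). The unit vectors corresponding to entries are thus uniformly separated, so there are finitely many entries.

Since $e_k\to0$ by [1, Theorem 1], the record improves infinitely often, and $\Omega$ is visited infinitely often. Hence all but finitely many trial points lie in $\Omega$. ∎

## 3 Growth and Complexity

The walls in Theorem 1 may be extremely steep. We now determine what can be guaranteed when the growth of $f$ is limited.

Let $\Phi:[1,\infty)\to[1,\infty)$ satisfy, for some $p>1$,

$$\Phi(1)=1,\qquad \Phi(t)\ge t^p,\qquad \ln\Phi(t)\text{ is a convex function of }\ln t. \tag{15}$$

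Examples are $t^p$ and $e^{2(t-1)}$. Such a function is continuous, and convexity gives

$$\Phi(\gamma t)\ge\gamma^p\Phi(t)\quad(\gamma,t\ge1),\qquad \Phi(t)\le t^P\quad\text{if }1\le t\le r\text{ and }\Phi(r)=r^P. \tag{16}$$

Let $\mathcal F_\Phi$ consist of the convex functions, in all finite dimensions, which have a minimizer in the unit ball and satisfy

$$-1<f(x)\le\Phi(\max\{1,\|x\|\}).$$

On this class we run the algorithm with $\alpha=1$ and $\|x^1\|\le1$.

**Theorem 2.** *Under (15) there are $c,C,\epsilon_0>0$, depending only on $p$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) For every $f\in\mathcal F_\Phi$ and all admissible cuts, $e_N\ge\epsilon$ implies $N\le\Phi(C/\epsilon)^2$.*

*(b) There are a piecewise affine $f\in\mathcal F_\Phi$, in a dimension depending on $\epsilon$ and $\Phi$, and a starting point, for which plain SPA has $e_N\ge\epsilon$ with $N\ge\Phi(c/\epsilon)^2$. The function is differentiable at $x^1,\dots,x^N$.*

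For comparison, take the single cut $\mu\le1$. On $\mathcal F_\Phi$ it gives $\|g^k\|\le2$ and $|h_k|\le2$, so Lemma 1 yields $N\le1+16\epsilon^{-2}$ for every $\Phi$.

*Proof of (a).* Put $\rho=\sqrt2/\epsilon$ and assume $\epsilon\le1$. For $k\le N$ we have $\|w^k\|\le\rho$, $|F_k|\le1$, $\tau_k\ge1/2$ and $h_k\ge-2$. The inequality $\ell_k\le f$ on the ball of radius $t\ge1$ gives

$$t\|g^k\|\le\Phi(t)+h_k+1. \tag{17}$$

We group the indices $2\le k\le N$ by the size of $h_k$. If $h_k\le1$, then $\|g^k\|\le3$ and $\|q^k\|^2\le13$. By Lemma 1 there are at most $13\rho^2$ such indices.

Next fix $H\in\{1,2,4,\dots\}$ and consider a nonempty group $H<h_k\le2H$. Define $t$ by $\Phi(t)=H$ and put $G=4H/t$. For $k$ in the group, (17) gives $\|g^k\|\le G$. The first inequality in (5) then gives

$$1/2\le\tau_{k-1}\le G\rho/H. \tag{18}$$

In particular $t\le8\rho$, and so $G\rho\le\Phi(8\rho)/2$.

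Let $k_0<\dots<k_m$ be the indices in the group. For $i<m$ put $\Delta_i=w^{k_{i+1}-1}-w^{k_i-1}$, and let $\sigma_i$ be its last coordinate. By (5), $1\le G\|\Delta_i\|+h_{k_i}\sigma_i$, whence

$$\sigma_i\ge\frac1{2H}-\frac GH\|\Delta_i\|.$$

By (4), $\sum_i\|\Delta_i\|\le\rho\sqrt m$. By (18), $\sum_i\sigma_i\le G\rho/H$. Therefore $m/2\le G\rho(\sqrt m+1)$, which implies $m\le16G^2\rho^2$. The group has at most $17G^2\rho^2$ members.

By (16), doubling $H$ multiplies $G$ by at least $2^{1-1/p}$. Summing a geometric series gives

$$N\le1+13\rho^2+\frac{17\,\Phi(8\rho)^2}{4(1-4^{1/p-1})}.$$

Since $\rho\le\Phi(8\rho)$, the first inequality in (16) absorbs the constants into the argument of $\Phi$. ∎

For the lower bound we need many steep affine pieces, each of which moves the trial point only slightly. The growth condition forces a steep piece to have a large $\mu$. If too many such pieces are active together, the inequality in (6) fails. We therefore arrange for groups of steep pieces to be made inactive, repeatedly, by pairs of flatter ones.

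Call $a^1,\dots,a^S$ a *chain* if the systems $a^jy\ge1$, $j\le s$, are solvable and their shortest solutions $y^s$, with $y^0=0$, satisfy

$$a^{s+1}y^s=0\quad(s<S),\qquad a^jy^s\ge0\quad\text{for all }j,s.$$

A *representation* of $y^s$ is an expression $y^s=\sum_{j\le s}\lambda_ja^j$ in which $\lambda_j\ge0$, and $\lambda_j=0$ unless $a^jy^s=1$. A solution is the shortest one exactly when it has such a representation.

**Lemma 4.** *For positive integers $K,M,d$ there is a chain of length $S\ge KM^d$, with $\|y^S\|^2=10K$, whose vectors are divided into levels $0,\dots,d$ so that:*

1. *a vector $a$ of level $i$ satisfies $(5M)^i/10\le\|a\|^2\le(5M)^i$;*
2. *every $y^s$ has a representation with $\lambda_j\le4/\|a^j\|^2$ which uses at most $2M$ vectors of each level $i\ge1$.*

*Proof.* Concatenating chains that lie in mutually orthogonal subspaces gives a chain. Its shortest solutions are sums of the final points of the completed chains and one point of the current chain.

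We construct chains $\mathcal C_d,\dots,\mathcal C_0$. The final point of $\mathcal C_i$ will have squared norm $10(5M)^{-i}$ and a representation using only vectors of level $i$, of which $\mathcal C_i$ contains at most two. Let $\mathcal C_d$ be a single vector $a$ of level $d$ with $\|a\|^2=(5M)^d/10$. Its final point is $a/\|a\|^2$.

To obtain $\mathcal C_i$, concatenate $M$ orthogonal copies of $\mathcal C_{i+1}$. The final point $U$ has $\|U\|^2=2(5M)^{-i}$. Take $V$ in a new orthogonal direction with $\|V\|=\|U\|$, and append two vectors of level $i$:

$$b=\frac V{\|U\|^2},\qquad b'=\frac{U-V}{\|U\|^2}.$$

Their squared norms are $(5M)^i/2$ and $(5M)^i$.

After $b$ is appended, the shortest solution is $U+V=U+\|U\|^2b$. After $b'$ is appended, it is

$$2U+V=\|U\|^2(3b+2b').$$

Indeed, this point has product $1$ with both $b$ and $b'$, and product at least $2$ with every earlier vector. Its squared norm is $10(5M)^{-i}$.

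We have $b'(U+V)=0$. For any point $y^s$ up to and including $U$, we have $by^s=0$ and $b'y^s=Uy^s/\|U\|^2\ge0$, because $U$ is a nonnegative combination of the earlier vectors. Thus $\mathcal C_i$ is a chain.

All the displayed multipliers satisfy the bound in property 2. Completed copies of $\mathcal C_{i+1}$ contribute only vectors of level $i+1$, and there are at most $2M$ of those. Deeper levels occur only in the current copy. Property 2 follows by induction.

Finally, concatenate $K$ orthogonal copies of $\mathcal C_0$. Completed copies contribute only vectors of level $0$. ∎

*Proof of Theorem 2(b).* Decreasing $p$ if necessary, assume that $p\le2$, and put $\theta=(p-1)/2$. All smallness conditions on $\epsilon$ below depend only on $p$.

*Parameters.* Put

$$R=\frac12+\frac1{8\epsilon},\qquad r=\frac R2,\qquad G=\frac{\Phi(r)}{2r},$$

and define $P\ge p$ by $\Phi(r)=r^P$. Take

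$$d=\lceil4P/\theta\rceil,\qquad M=\lfloor G^{2/d}/5\rfloor,\qquad K=\lfloor1/(160\epsilon^2)\rfloor .$$

Since $4P/\theta\le d\le5P/\theta$ and $(P-1)/P\ge\theta$,

$$\tfrac12r^{2\theta^2/5}\le G^{2/d}\le r^{\theta/2}.$$

For small $\epsilon$ we thus have $M\ge1$, $M\ge G^{2/d}/10$ and $K\ge r^2/5$. The chain of Lemma 4 has $\|a^j\|\le G$. With $\beta=10^{-3/\theta}$, its length satisfies

$$S\ge\frac{r^{2P}}{20\cdot10^d}\ge(\beta r)^{2P}\ge\Phi(\beta r)^2\ge\Phi\Big(\frac\beta{16\epsilon}\Big)^2. \tag{19}$$

The third inequality uses (16).

If $\|a^j\|\le1$, put $H_j=0$. Otherwise define $t_j\in[1,r]$ by $\Phi(t_j)/t_j=2\|a^j\|$, and put $H_j=2\|a^j\|t_j$. In the latter case $t_j^{2\theta}\le2\|a^j\|$, so $t_j\le r^{1-\theta}(2\|a^j\|)^{1/2}$. The representations in Lemma 4 therefore satisfy

$$\lambda_jH_j\le8t_j/\|a^j\|\le12\,r^{1-\theta}\|a^j\|^{-1/2}.$$

Vectors of level $0$ have $H_j=0$. Hence, for each of these representations and for small $\epsilon$,

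$$\Lambda:=\sum_j\lambda_jH_j\le24Mr^{1-\theta}\sum_{i\ge1}(10\cdot5^{-i})^{1/4}\le20\,r^{1-\theta/2}\le R/2. \tag{20}$$

*The function.* Write $x=(\xi,y)$, where $\xi\in\mathbb R$ and $y$ belongs to the space of the chain. Define

$$A_0(x)=8\epsilon(\tfrac12-\xi),\qquad A_j(x)=-a^jy+H_j(\xi/R-1)\quad(1\le j\le S).$$

To avoid ties, put $\gamma_j=1-j\epsilon/S$ and $\tilde A_j=\gamma_j(A_j+1)-1$. Let

$$f=\max\{-2\epsilon,\tilde A_0,\dots,\tilde A_S\}.$$

We check that $f\in\mathcal F_\Phi$. Since $\tilde A_j\le\max\{A_j,-1\}$, it suffices to verify the growth bound for the $A_j$. If $j=0$ or $H_j=0$, then $A_j(x)\le\max\{1,\|x\|\}$. Otherwise $H_j/R\le\|a^j\|$, so

$$A_j(x)\le\frac{\Phi(t_j)}{t_j}\,(\|x\|-t_j).$$

The right side is nonpositive for $\|x\|\le t_j$ and is at most $\Phi(\|x\|)$ for $\|x\|\ge t_j$.

At $x^\star=(3/4,\,2\epsilon y^S)$ all $A_j$ are at most $-2\epsilon$. Also $\|x^\star\|^2=9/16+40K\epsilon^2<1$. Thus $f\in\mathcal F_\Phi$ and $f_\star=-2\epsilon$.

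*The run.* Start at $x^1=(1/2,0)$. There $A_0=0$ and all other $A_j\le0$, so $\tilde A_0$ is the only active piece and $F_1=0$.

Suppose that the first $s+1$ iterations, where $0\le s<S$, have returned $\tilde A_0,\dots,\tilde A_s$, and that the record is $F=\gamma_s-1$. We show that the next trial point is $x=(R,y^s)$. At this point $A_0=-1$, and $A_j=-a^jy^s\le-1$ for $1\le j\le s$.

Take the representation of $y^s$ from Lemma 4, and define $\lambda_0$ by $8\epsilon\lambda_0=R+\Lambda/R$. Then

$$x=-\sum_{j=0}^s\lambda_j\nabla A_j=-\sum_{j=0}^s\frac{\lambda_j}{\gamma_j}\nabla\tilde A_j,$$

and only pieces equal to $-1$ at $x$ have positive multipliers. Using $1+F\le\gamma_j$ for $j\le s$, and then (20), we get

$$\sum_{j=0}^s\frac{\lambda_j}{\gamma_j}\,(F-\tilde A_j(0))\le-\sum_{j=0}^s\lambda_jA_j(0)=\Lambda-4\epsilon\lambda_0\le\Lambda-R/2\le0.$$

Lemma 2 gives $x^{s+2}=x$.

By the definition of a chain, $A_{s+1}(x)=0$ and $A_j(x)\le0$ for $j>s+1$. Since the $\gamma_j$ decrease strictly, $\tilde A_{s+1}$ is the only active piece of $f$ at $x$. The new record is $\gamma_{s+1}-1$, which completes the induction.

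Thus $e_{S+1}=\gamma_S-1+2\epsilon=\epsilon$, and (19) proves the assertion. ∎

Replacing $f$ by $\max\{f,\|x\|-B\}$ with large $B$ keeps the function in $\mathcal F_\Phi$, preserves these iterations, and makes $X_\star$ bounded. A bounded solution set therefore ensures the eventual rate of Proposition 1, but does not improve the uniform bound.

## Conclusion

Under its own assumptions, the convergence theorem of [1] cannot be supplemented by a rate, by convergence of the trial points to the solution set, or by convergence of the estimate $v_L$ to $f^\star(0)$. All three fail for smooth functions of two variables. Under a growth bound satisfying (15), the sharp dimension-free form of the theorem is the estimate $\Phi(\Theta(1/\epsilon))^2$.

Both effects come from steep tangents collected far from the origin, which one fixed affine cut excludes. Our estimates count iterations and do not include the auxiliary minimization that a cut requires. We have not determined the sharp dependence on $\Phi$ in a fixed dimension.
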